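# A NEAR-OPTIMAL BUNDLE METHOD FOR WORKERS WITH KNOWN SPEEDS AND UNKNOWN SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, the time a parameter server needs to minimize a sum of convex losses on a bounded domain when the workers differ in both speed and regularity. Regularity is measured by how close the approximate subdifferentials of a loss are to low-dimensional subspaces. This covers nonsmooth and Hölder smooth losses, maxima of smooth functions, and losses with a few arbitrarily large Hessian eigenvalues. The answer is a sum rule: after an unavoidable start-up time, the best worst-case error is the sum of the errors that the workers would make on their own losses at their own speeds. One bundle method attains this rule for all these classes at once. It needs bounds on the evaluation times, the radius and the scale of the objective, but no smoothness constants, exponents or ranks. The lower bound holds in high dimension for all randomized asynchronous methods that query inside the domain. Oracles are exact, and only evaluation time is counted.

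## 1 INTRODUCTION

A central server and $n$ workers are to solve

$$\text{minimize } F(x)\triangleq\sum_{i=1}^n f_i(x)+R(x). \tag{1}$$

Worker $i$ holds a convex loss $f_i:\mathbf R^d\to\mathbf R$ and returns a value and a subgradient within time $\tau_i$. The server knows the proper closed convex regularizer $R$, whose domain lies in a ball of radius $\rho$.

Cederberg et al. (2025) asked whether richer models of the losses can make asynchronous algorithms faster and easier to tune. Their experiments suggest so. Their $\mathcal O(1/k)$ guarantee, however, uses only the newest cut of each worker, depends on the largest delay, and requires the smoothness constants. It thus remains to find out how fast a server can be, and how much it must know to be that fast.

There is a natural benchmark. In time $T$, worker $i$ can make $T/\tau_i$ evaluations. Let $\epsilon_i(T/\tau_i)$ be the error it could guarantee on its own loss, using a method tuned to the class of that loss. The benchmark for (1) is

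$$\sum_{i=1}^n\epsilon_i(T/\tau_i). \tag{2}$$

**Contributions.** For the classes of Definition 4.1, and after a start-up time, we show that (2) is the minimax error in high dimension, up to logarithmic factors in $T$. One method attains it knowing the $\tau_i$ but not the classes. Two consequences illustrate the result.

- If $\nabla f_i$ is Hölder continuous with unknown exponent $\nu_i\in[0,1]$ and constant $M_i$, then for $T\ge\max_i\tau_i$ the method reaches error $\mathcal O\big(\sum_iM_i\rho^{1+\nu_i}(\tau_i/T)^{(1+3\nu_i)/2}\big)$ in time $\tilde{\mathcal O}(T)$.
- If $f_i$ is smooth and its $s_i$th largest Hessian eigenvalue never exceeds $\mu_i$, the optimal time to accuracy $\epsilon$ is, up to logarithms,

$$\max_i\tau_i+\sum_i\tau_i(s_i-1)+\rho\Big(\frac1\epsilon\sum_i\tau_i^2s_i^2\mu_i\Big)^{1/2}. \tag{3}$$

In (3), the larger eigenvalues enter only through logarithms, and their eigenvectors may vary arbitrarily with $x$.

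**Outline.** Earlier work is discussed in §2. The method appears in §3, its analysis in §4, and comments on implementation in §5. Open questions are in §6, and all proofs are in the appendix.

## 2 RELATED WORK

**Parallel and asynchronous optimization.** Time lower bounds for heterogeneous data put a hard function on the slowest worker (Tyurin & Richtárik, 2023; Tyurin, 2026). Describing each loss separately allows faster rates. Gradient sliding exploits this for two components with known constants (Lan, 2016; Lan & Ouyang, 2016; Kovalev et al., 2022). Our recursion has the nested form of sliding, but allows any number of components of unknown regularity.

**Bundle methods.** Level methods (Lemaréchal et al., 1995) can be accelerated without knowledge of smoothness (Lan, 2015), as can gradient methods (Nesterov, 2015). Grimmer (2022) treats sums with different Hölder exponents, and Lin & Zhang (2026) treat unknown piecewise smoothness. These methods evaluate the whole objective at each step. Our use of separate models follows Cederberg et al. (2025). Dong et al. (2022) and Ghadiri et al. (2024) keep separate cutting-plane sets for losses with known low-dimensional supports.

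**Spectral structure.** Liu et al. (2023) and Doikov et al. (2024) remove large Hessian eigenvalues from complexity bounds. Beyond quadratics, they assume control on the variation of the Hessian, which we do not need.

**Techniques.** Our master problem and Lemma 3.1 adapt the inscribed ellipsoid method (Tarasov et al., 1988). Acceleration through low-dimensional searches goes back to Nemirovski (1982). Our hard instance is a new smoothing of Nemirovski's maximum function (cf. Guzmán & Nemirovski, 2015), hidden by a standard random rotation (Woodworth & Srebro, 2016). To our knowledge, the sum rule and its mechanism, Lemma 4.4, are new.

## 3 ALGORITHM

Let $\mathcal B\supseteq\operatorname{dom}R$ be a ball of radius $\rho$ centered at $x_0\in\operatorname{dom}R$. Let $x^\star$ solve (1), with value $F^\star$. Choose the time unit so that $\min_i\tau_i=1$, and put $\tau_{\max}=\max_i\tau_i$. The method is given $\rho$, the $\tau_i$, an accuracy $\epsilon$, and a number

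$$V\ge\max\{\epsilon,\ F(x_0)-F^\star+2G\rho\},$$

where $G$ is the sum over $i$ of the largest subgradient norm of $f_i$ on $\mathcal B$. Only $\log V$ affects the time bound. Throughout, $C$ and $c$ denote positive absolute constants.

### 3.1 MAIN IDEA

Fix a time scale $T\ge\tau_{\max}$ and a sufficiently large absolute constant $C_0$. Set

$$\Lambda=\lceil C_0\log(2TV/\epsilon)\rceil,\qquad q=\lceil\log_2(\Lambda^9T)\rceil,\qquad N_j=2^{q-j}.$$

For $j=0,\dots,q$, define the *speed class* $I_j=\{i:2^j\le\tau_i<2^{j+1}\}$ and its loss $\phi_j=\sum_{i\in I_j}f_i$, which is zero if $I_j$ is empty. A class evaluates its loss in parallel, in time less than $2^{j+1}$. A *cut* of $\phi_j$ is a convex combination of its linearizations at points of $\mathcal B$.

A *state* $y=(x,t_0,\dots,t_q,t_R)$ is a point with claimed bounds on the terms of $F$. Its value is $\operatorname{val}(y)=t_R+\sum_jt_j$. It is *$j$-valid* if $t_R\ge R(x)$ and $t_p\ge\phi_p(x)$ for all $p\le j$. The $j$-valid states form a convex set, and a $q$-valid state has $F(x)\le\operatorname{val}(y)$.

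A *phase* starts from a $q$-valid state of value $U$ and tries to lower that value by $\Delta$. Fast classes make progress while trusting the claims about slower classes. Slower classes check those claims less often, and supply a cut when a check fails. The phase uses

$$\eta=\Delta/\Lambda,\qquad \xi=\Delta/(2^q+1),\qquad\sigma_j=\rho/\sqrt{N_j}.$$

### 3.2 THE MASTER PROBLEM

Class $j$ has a bundle $\mathcal L_j$, which at the start of a phase holds only its linearization $\ell_j^0$ at $x_0$. For a cut $\ell$ of $\phi_j$, put $a_\ell=(\sigma_j\nabla\ell/\eta,\,1)\in\mathbf R^{d+1}$. For a positive definite matrix $B$ of order $d+1$, put

$$\Omega(B)=\frac12\sum_{k=1}^d(\|Be_k\|^2-1)-\log\det B.$$

The master problem is the following convex program in a state $z=(x,t_0,\dots,t_q,t_R)$ and matrices $B_j\succ0$:

$$\begin{array}{ll}\text{minimize}&\|x-x_0\|^2/(2\rho^2)+\sum_{j=0}^q\Omega(B_j)/N_j\\ \text{subject to}&\ell(x)+\eta\|B_ja_\ell\|\le t_j,\quad \ell\in\mathcal L_j,\ j=0,\dots,q,\\&R(x)\le t_R,\quad\operatorname{val}(z)=U-2\Delta.\end{array}\tag{4}$$

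It inscribes one ellipsoid in the epigraph of each model. We call an optimal $z$ the *master point*. The next lemma shows that a cut makes progress even when the point it refutes is out of date.

**Lemma 3.1.** *Let $z=(x,t_0,\dots,t_q,t_R)$ be a master point with optimal value $J$. Enlarge the bundles so that $\mathcal L_j$ contains a cut with $\ell(x)\ge t_j$. The new optimal value is at least $J+\log(9/8)/N_j$.*

### 3.3 THE RECURSION

A phase is one call at level $q$ of the procedure below. The inputs $y_j,\dots,y_q$ of the currently open calls are the *anchors*. For a function $\ell$, write $\Phi_j(y;\ell)=\operatorname{val}(y)-t_j+\ell(x)$.

---

**Procedure** $\operatorname{Descend}(j,y_j)$. Repeat the following *attempt*.

1. If $j=0$, let $\hat y$ be the point of value $\operatorname{val}(y_0)-3\xi$ on the segment from $y_0$ to the master point. If $j>0$, let $\hat y=\operatorname{Descend}(j-1,\operatorname{Descend}(j-1,y_j))$.
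2. Let $\mathcal S=\operatorname{conv}\{\hat y,y_j,\dots,y_q\}$. By querying class $j$, find $y\in\mathcal S$ and a cut $\ell$ with $\Phi_j(y;\phi_j)\le\min_{\mathcal S}\Phi_j(\cdot\,;\ell)+\xi$.
3. If $\Phi_j(y;\phi_j)\le\operatorname{val}(\hat y)+\xi$, reset the entry $t_j$ of $y$ so that $\operatorname{val}(y)=\operatorname{val}(\hat y)+\xi$, and return $y$.
4. Otherwise add $\ell$ to $\mathcal L_j$ and solve (4) again.

The phase is aborted as soon as (4) is infeasible or some $\mathcal L_j$ has received $\Lambda^2N_j$ new cuts.

**Algorithm 1.** For $T=\tau_{\max},2\tau_{\max},4\tau_{\max},\dots$:

1. Start from the state with exact values at $x_0$.
2. For $\Delta=V,V/2,\dots$, ending with the first $\Delta\le\epsilon/3$, run three successive phases. An aborted phase leaves the state unchanged.

At any time, report the point of the $q$-valid state with the least value so far.

---

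**Lemma 3.2.** *The following hold in every phase.*

1. *The procedure is well defined. A completed call at level $j$ returns a $j$-valid state and lowers the value by $(2^j+1)\xi$.*
2. *There are at most $\Lambda^3N_j$ attempts at level $j$. Step 2 needs $\mathcal O(\Lambda^2)$ evaluations of $\phi_j$.*
3. *A cut $\ell$ added to $\mathcal L_j$ satisfies $\ell(x)>t_j$ at some master point used during that attempt. Moreover, if $x^p$ is the point of the anchor $y_p$, then*

$$\phi_j(x^p)-\ell(x^p)\le3\Delta/N_p,\qquad p=j,\dots,q.\tag{5}$$

## 4 CONVERGENCE ANALYSIS

Recall that $\partial_\delta f(x)$ is the set of $g$ such that $f(u)\ge f(x)+\langle g,u-x\rangle-\delta$ for all $u$. A *modulus* is a nondecreasing function $\omega:(0,\infty)\to[0,\infty)$ for which $\omega(\delta)/\sqrt\delta$ is nonincreasing.

**Definition 4.1.** A convex function $f$ has *type* $(r,\omega)$ if, for all $x\in\mathcal B$ and $\delta>0$, the set $\partial_\delta f(x)$ lies within distance $\omega(\delta)$ of an affine subspace of dimension at most $r$. The subspace may depend on $x$ and $\delta$.

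**Assumption 4.2.** Each $f_i$ is convex and has type $(r_i,\omega_i)$ for a modulus $\omega_i$.

Define the individual errors by

$$\epsilon_i(k)=\inf\{u>0:\ \rho\,\omega_i((r_i+1)u/k)\le u\sqrt k\}.\tag{6}$$

Every $u>\epsilon_i(k)$ satisfies the inequality in (6), and $\epsilon_i(k)$ satisfies it with equality if it is positive. Let $T^\star$ be the infimum of all $T$ with

$$T\ge\max\Big\{\tau_{\max},\sum_i\tau_ir_i\Big\},\qquad\sum_i\epsilon_i(T/\tau_i)\le\epsilon.\tag{7}$$

The next lemma supplies the examples in Table 1. Here $\lambda_s$ is the $s$th largest eigenvalue.

**Lemma 4.3.** *Let $f$ be convex.*

1. *Let $\nu\in[0,1]$. Suppose that for each $x$ there are a vector $g_0$ and a subspace $W$ of dimension at most $r$ such that $f(x+w)\le f(x)+\langle g_0,w\rangle+M\|w\|^{1+\nu}$ for all $w\perp W$. Then $f$ has type $(r,\,2M^{1/(1+\nu)}\delta^{\nu/(1+\nu)})$.*
2. *If $\nabla f$ is Lipschitz and $\lambda_s(\nabla^2f)\le\mu$ almost everywhere on $\mathbf R^d$, then $f$ has type $(4s-1,\sqrt{32s\mu\delta})$.*

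| Convex loss | $r_i$ | Order of $\epsilon_i(k)$ |
|---|---|---|
| $M$-Lipschitz | $0$ | $M\rho/\sqrt k$ |
| $(M,\nu)$-Hölder gradient | $0$ | $M\rho^{1+\nu}/k^{(1+3\nu)/2}$ |
| Function of $r$ unknown linear forms | $r$ | $0$ |
| Maximum of $s$ convex $L$-smooth functions | $s-1$ | $sL\rho^2/k^2$ |
| Smooth, with $\lambda_s(\nabla^2f)\le\mu$ | $4s-1$ | $s^2\mu\rho^2/k^2$ |

Table 1: Individual errors. In the fourth row, $W$ is spanned by the differences of the gradients of the pieces.

### 4.1 UPPER BOUND

Inequality (5) says that cuts made at nearby times are nearly tight at a common point, on every time scale. This forces their slopes to be nearly of low rank. We measure the remainder in the nuclear norm $\|\cdot\|_*$, whose triangle inequality makes the workers' errors add.

**Lemma 4.4.** *Let Assumption 4.2 and (7) hold. At any moment of a phase, the matrix of slopes of the cuts added to $\mathcal L_j$ is the sum of a matrix of rank at most $1+\Lambda\sum_{i\in I_j}r_i$ and a matrix $E$ with $(\sigma_j/\eta)\|E\|_*\le70\Lambda^{1/2}N_j$.*

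**Theorem 4.5.** *In the setting of §3 and under Assumption 4.2, Algorithm 1 reports a point with $F(x)-F^\star\le\epsilon$ within time*

$$C\,T^\star\log^{16}(2T^\star V/\epsilon).$$

*Remark 4.6.* The method never sees the types, so the bound holds for the best admissible choice of them. It does not depend on $d$. With $n$ smooth workers and $r_i=0$, the start-up time is only $\tau_{\max}$, however large $n$ is.

### 4.2 LOWER BOUND

Suppose now that each evaluation by worker $i$ takes exactly $\tau_i$. An *asynchronous method* may send any point of $\mathcal B$ to any idle worker at any time. It may use all replies received so far, randomness, and knowledge of the types.

**Theorem 4.7.** *Fix the speeds, the types, $\rho$ and $\epsilon$, and let $R$ be the indicator of $\mathcal B$. Let $d$ be sufficiently large. For every asynchronous method there are losses satisfying Assumption 4.2 on which its output at time*

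$$c\,T^\star/\log^2(2\tau_{\max})$$

*has error greater than $\epsilon$ with probability at least $1/2$. On these instances, $V/\epsilon$ can be taken polynomial in $T^\star$.*

Together, the two theorems prove the sum rule. The case $n=1$ justifies reading $\epsilon_i(k)$, for $k\ge\max\{1,r_i\}$, as the error of worker $i$ alone. The lower bound concerns all losses of the given types, and a subclass may be easier. It persists for the following subclass.

**Corollary 4.8.** *In the setting of §3, consider convex losses with Lipschitz gradients and $\lambda_{s_i}(\nabla^2f_i)\le\mu_i$ almost everywhere. Theorems 4.5 and 4.7 hold for this class with $T^\star$ replaced by (3).*

*Remark 4.9.* Take $n$ workers of unit speed, each with $\lambda_2(\nabla^2f_i)\le\mu$. The optimal time is about $n+\rho\sqrt{n\mu/\epsilon}$. Weyl's inequality gives $\lambda_{n+1}\le n\mu$ for the sum. By the corollary for one worker, functions with only that property need time about $n\rho\sqrt{n\mu/\epsilon}$. The sum rule gains a factor $n$ because large eigenvalues at different workers do not compound.

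## 5 IMPLEMENTATION

*Speeds.* If evaluation times are constant, the first round measures them. Once the classes are fixed, delays change the running time but not the iterates. The classes work at different rates and take turns, so the method is not lock-free. By Theorem 4.7, this costs only logarithmic factors in the worst case.

*Cost.* We count neither communication nor the server's computation. The constants and the logarithmic exponent are large and unoptimized. Algorithm 1 establishes a complexity bound, and we make no claim about its practical speed.

## 6 DISCUSSION

For convex losses and known speeds, a bundle method can adapt to the regularity of every worker and be optimal up to logarithms. The method of Cederberg et al. (2025) also handles unknown delays, star-convex losses and stochastic oracles, which ours does not. Extending the sum rule to these settings is open, as is finding a practical method that attains it.

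## A APPENDIX

Every phase has $\epsilon/6<\Delta\le V$. Several quantities below, such as $q+2$ and $\log(V/\eta)$, are at most $C\log(2\Lambda TV/\epsilon)$. For large $C_0$ each is therefore at most $\Lambda$, which we use without comment. Note also that $\sum_j1/N_j\le2$.

### A.1 MASTER PROBLEM

Suppose a state satisfies $t_R\ge R(x)$, $\operatorname{val}\le F(x_0)$, and $t_j\ge\ell_j^0(x)$ for all $j$. Then $\sum_j(t_j-\ell^0_j(x))\le F(x_0)-F(x)+2G\rho$, so

$$0\le t_j-\ell_j^0(x)\le V.\tag{8}$$

This applies to all feasible states of (4).

If the last entry of $a$ is $1$, Hadamard's inequality gives $\det B\le\|Ba\|\prod_{k\le d}\|Be_k\|$. Hence

$$\Omega(B)\ge\sum_{k\le d}\Big(\frac{\|Be_k\|^2-1}2-\log\|Be_k\|\Big)-\log\|Ba\|\ge-\log\|Ba\|.$$

By (8), feasible points have $\|B_ja_{\ell_j^0}\|\le V/\eta$. Thus (4) has compact sublevel sets, has a solution whenever it is feasible, and has optimal value

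$$J\ge-2\Lambda.\tag{9}$$

*Proof of Lemma 3.1.* Mark with primes a feasible point of the enlarged problem and its objective value $J'$. Put $B=B_j$, and write $(B_j')^2=BD^2B$ with $D\succ0$. For a cut $\ell$ of $\phi_j$, put $\alpha=Ba_\ell$, $s=(t_j-\ell(x))/\eta$ and $s'=(t_j'-\ell(x'))/\eta$. Then

$$s'-s=\langle\alpha,w\rangle,\qquad w=B^{-1}\big((x-x')/\sigma_j,\ (t_j'-t_j)/\eta\big).$$

The old cuts have $s\ge\|\alpha\|$ and $s'\ge\|D\alpha\|$. For these cuts, both of

$$Q_1=\tfrac14(I+D)^2,\qquad Q_2=D+\tfrac14ww^T$$

satisfy $\alpha^TQ\alpha\le(s+s')^2/4$. For $Q_2$ this follows from $\alpha^TD\alpha\le ss'$. So the midpoint of the two solutions, with its $j$th matrix replaced by $(BQB)^{1/2}$, is feasible for the old problem.

Since $Q_1,D\preceq(I+D^2)/2$, the quadratic part of $\Omega/N_j$ exceeds its average over the two solutions by at most $\|x-x'\|^2/(8N_j\sigma_j^2)$. The first term of (4) saves exactly this amount at the midpoint. Optimality of $J$ then gives

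$$J'-J\ge N_j^{-1}\log(\det Q/\det D).$$

If $D$ has an eigenvalue at most $1/2$, then $\det Q_1/\det D\ge9/8$. Otherwise use the new cut, for which $s\le0$. It gives

$$\|D\alpha\|\le\langle\alpha,w\rangle\le\|D\alpha\|\,\|D^{-1}w\|.$$

Thus $\|D^{-1}w\|\ge1$, and $\det Q_2/\det D=1+w^TD^{-1}w/4\ge9/8$. □

### A.2 THE RECURSION

*Proof of Lemma 3.2.* **Part 1.** By induction, a level-$j$ candidate $\hat y$ has value $\operatorname{val}(y_j)-(2^j+2)\xi$, which gives the stated decrease. A second induction shows that every candidate formed inside a level-$p$ call satisfies

$$\operatorname{val}(y_p)-\operatorname{val}(\hat y)\le(2^p+p+2)\xi\le3\Delta/N_p.\tag{10}$$

For $p=q$ the middle term is at most $2\Delta$, so the point required in step 1 exists. All states in $\mathcal S$ are $(j-1)$-valid. The test in step 3 ensures $t_j\ge\phi_j(x)$ after the reset.

**Part 2.** Let $A_j$ count the attempts at level $j$. Then $A_q\le1+\Lambda^2$ and $A_j\le2A_{j+1}+\Lambda^2N_j$. Hence $A_j/N_j\le1+(q+1)\Lambda^2\le\Lambda^3$.

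For step 2 we use the center of gravity method. For a convex function with range of length $\Theta$ on a $b$-dimensional convex body, its best value after $k$ evaluations is within $\Theta(1-1/e)^{k/b}$ of the minimum (Bubeck, 2015, Theorem 2.1). Run it on $\Phi_j(\cdot\,;\phi_j)$ over the simplex of weights that defines $\mathcal S$, for which $b\le q+1$.

Let $\check\phi$ be the maximum of the linearizations collected. The run is also a run on $\Phi_j(\cdot\,;\check\phi)$. Convex combinations and resets preserve the hypotheses of (8). On $\mathcal S$, therefore, the terms $\operatorname{val}$, $\ell_j^0-t_j$ and $\check\phi-\ell_j^0$ have ranges of length at most $2V$, $V$ and $3V$. After $\mathcal O(\Lambda^2)$ evaluations, the best value is within $\xi$ of $\min_{\mathcal S}\Phi_j(\cdot\,;\check\phi)$. By the minimax theorem, some convex combination $\ell$ of the linearizations has the same minimum.

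**Part 3.** If the test fails, then $\Phi_j(\cdot\,;\ell)>\operatorname{val}(\hat y)$ on $\mathcal S$. Evaluating at the $j$-valid state $y_p$ and using (10) gives (5). Evaluating at $\hat y$ shows that $\ell(x)>t_j$ there.

Lower levels never reset $t_j$. In the coordinates $(x,t_j)$, the state $\hat y$ is therefore a convex combination of $y_j,\dots,y_q$ and the master points used in this attempt. These anchors satisfy $\ell(x)\le t_j$, so one of the master points does not. □

### A.3 CONVERGENCE ANALYSIS

*Proof of Lemma 4.4.* At most $m=\Lambda^2N_j$ cuts have been added. Each splits as $\ell=\sum_{i\in I_j}\ell_i$ with affine $\ell_i\le f_i$. Let $\mathbf G_i$ have the columns $\nabla\ell_i$.

*One time scale.* Fix $p\in\{j,\dots,q\}$. Group the cuts by the level-$p$ call in which they were made, giving at most $\Lambda^3N_p$ groups. With $x^p$ the anchor point of the group of $\ell$, put

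$$e_{i\ell}=f_i(x^p)-\ell_i(x^p)\ge0,\qquad \bar e_i=\frac{\Delta}{nN_p}+\frac1m\sum_\ell e_{i\ell},\qquad u_{ip}=N_p\bar e_i.$$

Then $\nabla\ell_i\in\partial_{e_{i\ell}}f_i(x^p)$ and $e_{i\ell}\le m\bar e_i$. By (5), $\sum_iu_{ip}\le4\Delta$.

For each group, take the subspaces of Definition 4.1 at $x^p$ for $\delta=2^k\bar e_i$, $k=0,\dots,\lceil\log_2m\rceil$. Translate them to pass through one fixed element of $\partial f_i(x^p)$, which at most doubles the distance bounds. Their affine hull has dimension at most $\Lambda r_i$. Using the least such $\delta\ge e_{i\ell}$, the squared distance from $\nabla\ell_i$ to this hull is at most $4\omega_i(\bar e_i)^2(1+2e_{i\ell}/\bar e_i)$.

Projecting each column onto the hull for its group gives a matrix $\mathbf G_i^p$ with

$$\operatorname{rank}\mathbf G_i^p\le\Lambda^4(r_i+1)N_p,\qquad\|\mathbf G_i-\mathbf G_i^p\|_F\le\sqrt{12m}\;\omega_i(u_{ip}/N_p).\tag{11}$$

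For $p=q$ there is one group, so $\sum_i\mathbf G_i^q$ has the rank claimed in the lemma.

*All time scales.* Put $E_i=\mathbf G_i-\mathbf G_i^q$ and $n_p=2\Lambda^4(r_i+1)N_p$. The matrix $\mathbf G_i^p-\mathbf G_i^q$ has rank at most $n_p$. So the singular values of $E_i$ with index above $n_p$ have Euclidean norm at most the Frobenius bound in (11). For $p=q$, that bound covers all singular values.

The index ranges $[1,2n_q]$ and $(n_p,2n_p]$, $j\le p<q$, cover $1,\dots,m$. Applying Cauchy–Schwarz on each range gives

$$\|E_i\|_*\le\sum_{p=j}^q\sqrt{12m\min\{m,2n_p\}}\;\omega_i\Big(\frac{u_{ip}}{N_p}\Big)\le7\Lambda m\sum_{p=j}^q\omega_i\Big(\frac{(r_i+1)u_{ip}}{N_j}\Big).$$

The second step uses $\min\{1,\sqrt{a/b}\}\,\omega_i(b\delta)\le\omega_i(a\delta)$, with $a=r_i+1$ and $b=N_j/N_p$.

*Summing over workers.* Let $k_i=T/\tau_i$, so that $N_j\ge\Lambda^9k_i$. By (6), every $u>0$ satisfies

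$$\sigma_j\,\omega_i((r_i+1)u/N_j)\le\Lambda^{-9/2}(u+\epsilon_i(k_i)).$$

For each $p$ we have $\sum_i(u_{ip}+\epsilon_i(k_i))\le4\Delta+\epsilon\le10\Delta$. Hence $E=\sum_iE_i$ satisfies $\sigma_j\|E\|_*\le70\Lambda^{-5/2}m\Delta$, which is the claim. □

*Proof of Theorem 4.5.* Let $T$ satisfy (7). We first show that a phase with $U-F^\star\ge3\Delta$ is not aborted.

At any moment, let $\mathbf A_j$ have the columns $a_\ell$, $\ell\in\mathcal L_j$. Take

$$x=x^\star,\qquad t_j=\phi_j(x^\star)+\eta,\qquad B_j=(I+\mathbf A_j\mathbf A_j^T)^{-1/2},$$

and choose $t_R$ to make the value $U-2\Delta$. Since $\|B_ja_\ell\|\le1$ and $(q+1)\eta\le\Delta$, this is feasible for (4).

We have $\Omega(B_j)\le\sum\log(1+\varsigma)$, where $\varsigma$ runs over the singular values of $\mathbf A_j$. Each term is at most $\min\{\Lambda,\varsigma\}$. The initial cut and the last row of $\mathbf A_j$ add two to the rank in Lemma 4.4, so

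$$\Omega(B_j)\le\Lambda\Big(3+\Lambda\sum_{i\in I_j}r_i\Big)+70\Lambda^{1/2}N_j.$$

By (7), $\sum_j\sum_{i\in I_j}r_i/N_j\le\Lambda^{-9}$. The optimal value of (4) is thus at most $2+6\Lambda+70\Lambda^{3/2}$. By (9), it rises by at most $80\Lambda^{3/2}$ during the phase.

By Lemmas 3.1 and 3.2, it rises by at least $\log(9/8)/N_j$ during each failed attempt at level $j$. Attempts at one level are disjoint in time. So $\Lambda^2N_j$ failures would raise it by $\Lambda^2\log(9/8)$, which is impossible for large $C_0$. The phase therefore completes and lowers $U$ by $\Delta$.

It follows that three phases turn $U-F^\star<6\Delta$ into $U-F^\star<3\Delta$. By induction, the sweep over $\Delta$ ends with $U-F^\star\le\epsilon$.

For any $T$, Lemma 3.2 bounds the evaluation time of one level in one phase by $\mathcal O(\Lambda^5N_j2^{j+1})=\mathcal O(\Lambda^{14}T)$. There are $\mathcal O(\Lambda)$ levels and $\mathcal O(\Lambda)$ phases. The first scale $T>T^\star$ satisfies (7) and is at most $2T^\star$. Summing the geometric series over the scales completes the proof. □

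### A.4 EXAMPLES OF TYPES

*Proof of Lemma 4.3.* **Part 1.** Let $g\in\partial_\delta f(x)$. Take $w$ of length $t$ along the component of $g-g_0$ orthogonal to $W$. This gives $\operatorname{dist}(g,g_0+W)\le\delta/t+Mt^\nu$. Choose $Mt^{1+\nu}=\delta$, or let $t\to\infty$ if $M=0$.

**Part 2.** Let $m=4s$. Choose $b_1,\dots,b_m$ in the compact set $\partial_\delta f(x)-\nabla f(x)$ to maximize the determinant of their Gram matrix $\Gamma$. If the maximum is zero, the set spans at most $m-1$ dimensions and we are done.

Otherwise, let $\theta$ be the least distance from some $b_j$ to the span of the others. By maximality, the whole set lies within $\theta$ of that span. Also $\operatorname{tr}\Gamma^{-1}\le m/\theta^2$. We claim that

$$\lambda_{2s-1}(\Gamma)\le4m\mu\delta.\tag{12}$$

Given (12), at least half of the eigenvalues obey this bound, so $\theta^2\le8m\mu\delta$, as required.

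We prove (12) by the contact set argument of Alexandrov and Jensen. The function $\varphi(w)=f(x+w)+f(x-w)-2f(x)$ is nonnegative and at least $|\langle b_j,w\rangle|-\delta$ for each $j$. On $\mathcal K=\{w:\max_j|\langle b_j,w\rangle|\le2\delta\}$, consider

$$\chi(w)=\varphi(w)-\frac1{4m\delta}\sum_j\langle b_j,w\rangle^2+\gamma\|w\|^2,\qquad\gamma>0.$$

This function is coercive on $\mathcal K$, vanishes at $0$, and is at least $\gamma\|w\|^2$ on the boundary. So for all small $v$, the function $\chi-\langle v,\cdot\rangle$ has a minimizer in the interior of $\mathcal K$.

The Lipschitz map $\nabla\chi$ sends these minimizers onto a ball, so they do not form a null set. At one of them, both Hessians $\nabla^2f(x\pm w)$ exist and obey the eigenvalue bound. There $\nabla^2\chi\succeq0$, that is,

$$\frac1{2m\delta}\sum_jb_jb_j^T\preceq\nabla^2f(x+w)+\nabla^2f(x-w)+2\gamma I.$$

Weyl's inequality and $\gamma\to0$ give (12). □

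### A.5 LOWER BOUND

The lower bound rests on one function that is hard for all types at once.

**Lemma A.1.** *Let $m\ge1$ and $K=147m$. There is a convex, $1$-Lipschitz function $h:\mathbf R^m\to[0,\infty)$ with Lipschitz gradient such that:*

1. *$h(-K\mathbf 1)=0$, and $h(x)\ge K/2$ if $|x_m|<1/2$.*
2. *If $|x_j|<1/2$ for all $j\ge t$, then $h(x)$ and $\nabla h(x)$ are determined by $x_1,\dots,x_t$, and $\nabla h(x)$ is supported on these coordinates.*
3. *Almost everywhere, $\lambda_j(\nabla^2h)\le C/j^2$ for all $j$.*

*Proof.* On $\mathcal P=\{p\in\mathbf R^m_+:\sum_jp_j\le1\}$, define

$$P_j=\sum_{i\ge j}p_i,\quad Z_j=\sum_{i\ge j}P_i^2,\quad Y_j=P_j^3+p_jZ_j,\quad\psi(p)=\sum_j\big(P_j+72P_j^{3/2}-\sqrt{Y_j}\big).$$

Let $h(x)=\max_{p\in\mathcal P}\{\langle p,x+K\mathbf 1\rangle-\psi(p)\}$. It is convex, $1$-Lipschitz and nonnegative. Comparison with an integral shows that, for $P_i>0$,

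$$\sum_{j\le i}p_jP_j^{-3/2}\le3P_i^{-1/2}.\tag{13}$$

*Parts 1 and 2.* Given $p$ and $0\le t<m$, let $p'$ have tail sums $P_j$ for $j\le t$ and $0$ for $j>t$. Omitting indices with $P_j=0$, we have

$$\sqrt{Y_j}-\sqrt{Y_j'}\le\frac{p_jZ_{t+1}}{2P_j^{3/2}}\quad(j\le t),\qquad\sqrt{Y_j}\le P_j^{3/2}+\frac{p_jZ_j}{2P_j^{3/2}}\quad(j>t).$$

By (13), these bounds sum to at most $\frac52\sum_{i>t}P_i^{3/2}$. Hence $\psi(p)-\psi(p')\ge P_{t+1}$.

Taking $t=0$ shows $\psi\ge0$, so $h(-K\mathbf 1)=0$. Since $\psi\le73m$, the choice $p=e_m$ gives the rest of part 1. In part 2, replacing $p$ by $p'$ lowers the linear term by less than $P_{t+1}$ whenever $P_{t+1}>0$. So every maximizer has $P_{t+1}=0$. Part 2 follows, because the maximizer is unique and equals $\nabla h(x)$ by the strong convexity shown next.

*Curvature of $\psi$.* Let dots denote derivatives along a line in the interior of $\mathcal P$. Put

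$$\pi_j=\dot P_j/P_j,\qquad\zeta_j=\dot Z_j/Z_j,\qquad X_j=\dot Y_j-2Y_j\zeta_j,\qquad S=\sum_jP_j^{3/2}\pi_j^2.$$

Dropping the index, direct differentiation gives

$$X=Z\dot p+3P^3\pi-(pZ+2P^3)\zeta,\tag{14}$$

$$(-\sqrt Y)^{\cdot\cdot}=\frac{X^2}{4Y^{3/2}}-\frac{P^3}{\sqrt Y}(\zeta^2-3\pi\zeta+3\pi^2)-\frac{p\ddot Z}{2\sqrt Y}.\tag{15}$$

The weighted Hardy inequality (Copson, 1928) states that, for positive weights $w_i$,

$$\sum_jw_j\Big(\frac{\sum_{i\ge j}w_ia_i}{\sum_{i\ge j}w_i}\Big)^2\le4\sum_jw_ja_j^2.$$

Take $w_i=P_i^2$ and $a_i=P_i^{-1/4}|\pi_i|$. Since $P_j^{-1/4}|\zeta_j|\le2\sum_{i\ge j}w_ia_i/Z_j$, we obtain $\sum_jP_j^{3/2}\zeta_j^2\le16S$.

As $Y\ge P^3$, the middle terms of (15) subtract at most $(16+12+3)S$ in total. By (13), the last terms subtract at most $3S$. The terms $72P_j^{3/2}$ contribute $54S$, so

$$\ddot\psi\ge20S+\sum_jX_j^2/(4Y_j^{3/2}).$$

Put $\kappa_j=Y_j/(Z_jP_j^{3/4})=p_jP_j^{-3/4}+P_j^{9/4}/Z_j$. By (14), $Z|\dot p|/Y\le|X|/Y+3|\pi|+2|\zeta|$. Therefore

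$$\sum_j\dot p_j^2/\kappa_j^2\le3\sum_jX_j^2/Y_j^{3/2}+219S\le12\ddot\psi.\tag{16}$$

Since $\kappa_j\le2P_j^{1/4}$, each $\kappa_j$ extends continuously to $\mathcal P$, and $\psi$ is strongly convex on $\mathcal P$. Thus $\nabla h$ is Lipschitz.

*Part 3.* Suppose $H=\nabla^2h(x)$ exists. Let $D=12\operatorname{diag}(\kappa_j^2)+\gamma I$ at $p=\nabla h(x)$, with $\gamma>0$. By (16) and continuity, for $x'$ near $x$ and $p'=\nabla h(x')$,

$$\langle p'-p,x'-x\rangle\ge(p'-p)^TD^{-1}(p'-p).$$

Hence $H\succeq HD^{-1}H$, which implies $H\preceq D$. It remains to show that at most $C/\theta$ indices have $\kappa_j>2\theta$.

Since $\sum_jp_jP_j^{-3/4}\le4$, at most $4/\theta$ indices have $p_jP_j^{-3/4}>\theta$. Suppose $b$ indices have both $P_j^{9/4}/Z_j>\theta$ and $16^{-l-1}<P_j\le16^{-l}$. The first of them has $Z_j\ge bP_j^2/256$, so $b\le256\cdot2^{-l}/\theta$. Summing over $l\ge0$ gives at most $512/\theta$ further indices. □

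By Lemma 4.3 and the Lipschitz bound, for every $r$ and at every point, $h$ has type

$$\big(r,\ C\min\{1,\sqrt{\delta/(r+1)}\}\big).\tag{17}$$

Here we use part 1 of that lemma for $r\le2$, and part 2 with $s=\lfloor(r+1)/4\rfloor$ otherwise.

*Proof of Theorem 4.7.* Take $x_0=0$, and let $T$ be the time in the statement. Let $v_1,\dots,v_m\in\mathbf R^d$ be uniformly random orthonormal vectors. Give a point $y\in\mathbf R^d$ the coordinates $x_j=\langle v_j,y\rangle/\beta$, for a scale $\beta>0$.

*Hiding argument.* Fix times $0=\theta_0<\dots<\theta_m$ with $\theta_m>T$, and a threshold $\gamma>0$. Call a query sent during $[\theta_{t-1},\theta_t)$ *blind* if $|x_j|<\gamma$ for all $j\ge t$. Suppose that the reply to a blind query is determined by the query and $v_1,\dots,v_t$, and does not involve $v_t$ if it arrives before $\theta_t$.

Run the method against an oracle that uses these formulas for all queries. A query sent before $\theta_t$ then depends only on $v_1,\dots,v_{t-1}$ and the random seed. Hence $\mathbf E\langle v_j,y\rangle^2\le\rho^2/(d-m)$ for $j\ge t$. The same holds for the output and $v_m$.

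There are at most $n(T+1)$ queries. So for large $d$, with probability at least $1/2$, all of them are blind and the output has $|x_m|<\gamma$. On this event the run agrees with the true run. Averaging gives a fixed choice of the $v_j$ with the same probability bound.

*Case 1: $T<\tau_{\max}$.* Give the slowest worker the loss $\pm2\epsilon\langle e_1,y\rangle/\rho$ with a random sign, and give the others zero. The sign is not revealed in time, so the error is at least $2\epsilon$ with probability at least $1/2$.

*Case 2: $T<\sum_i\tau_ir_i$.* Let $m=\sum_ir_i$ and $\beta=\rho/\sqrt m$. Distribute the terms

$$32m\epsilon\,\big(x_{j-1}-x_j-\tfrac1{2m}\big)_+^2,\qquad j=1,\dots,m,$$

where the zeroth coordinate is the constant $1$, so that worker $i$ holds $r_i$ of them. Its loss then has type $(r_i,0)$.

Let $\theta_j-\theta_{j-1}$ be the evaluation time of the holder of term $j$, and let $\gamma=1/(4m)$. At a blind query all terms beyond the $t$th vanish, so the hiding argument applies. The minimum is $0$, at $x=\mathbf 1$. If $|x_m|<\gamma$, the arguments of the squares sum to at least $1/4$, and the error is at least $2\epsilon$.

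*Case 3: otherwise.* Now $k_i=T/\tau_i\ge1$. For small $c$, the time $T^\star/2$ satisfies the first condition in (7), so it violates the second. Definition (6) gives $\epsilon_i(k/a)\ge\sqrt a\,\epsilon_i(k)$ for $a\ge1$. There are at most $\log_2(2\tau_{\max})$ nonempty classes. Writing $\epsilon_i=\epsilon_i(k_i)$, some class $I_j$ therefore has

$$\sum_{i\in I_j}\epsilon_i\ge\epsilon/(3\sqrt c).$$

Let $m=\lfloor T/2^j\rfloor+1$, so that $m\le3k_i$ for $i\in I_j$, and let $\beta=\rho/(K\sqrt m)$. Give worker $i\in I_j$ the loss

$$f_i(y)=w_i\beta h(x),\qquad w_i=c_1\epsilon_i\sqrt{k_i}/\rho,$$

and give the others zero. Note that

$$w_i/\beta\le Cc_1\epsilon_ik_i^2/\rho^2.\tag{18}$$

By (17), $f_i$ has type $\big(r_i,\ C\min\{w_i,\sqrt{w_i\delta/((r_i+1)\beta)}\}\big)$. Equality in (6) and the definition of a modulus give

$$\omega_i(\delta)\ge\min\Big\{\frac{\epsilon_i\sqrt{k_i}}\rho,\ \frac{k_i}\rho\sqrt{\frac{\epsilon_i\delta}{r_i+1}}\Big\}.$$

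Thus $f_i$ has type $(r_i,\omega_i)$ for a small absolute constant $c_1$.

By Lemma A.1, the hiding argument applies with $\theta_t=2^jt$ and $\gamma=1/2$. The minimum over $\mathcal B$ is $0$, and the error is at least

$$\sum_{i\in I_j}\frac{w_i\rho}{2\sqrt m}\ge\frac{c_1}4\sum_{i\in I_j}\epsilon_i\ge2\epsilon$$

for small $c$.

Finally, shrink the $w_i$ until the left side equals $2\epsilon$. This preserves the types and allows $V=\mathcal O(\sqrt m\,\epsilon)$. In the first two cases, $V/\epsilon$ can be taken constant or polynomial in $m$. Since $m\le2T^\star$, the last claim follows. □

*Proof of Corollary 4.8.* For the upper bound, apply part 1 of Lemma 4.3 when $s_i=1$ and part 2 otherwise. This gives $r_i\le7(s_i-1)$ and $\epsilon_i(k)\le128s_i^2\mu_i\rho^2/k^2$.

For the lower bound, use the preceding proof with $r_i=s_i-1$ and $\omega_i(\delta)=\sqrt{s_i\mu_i\delta}$. Then $\epsilon_i(k)=s_i^2\mu_i\rho^2/k^2$, and $T^\star$ is within a factor $3$ of (3). All three instances have Lipschitz gradients. In Cases 1 and 2, $\nabla^2f_i$ has rank below $s_i$. In Case 3, Lemma A.1 and (18) give $\lambda_{s_i}(\nabla^2f_i)\le Cw_i/(\beta s_i^2)\le\mu_i$ for small $c_1$. □
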